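# Learning two neurons is superpolynomially hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudogradient methods learn a single monotone neuron in polynomial time under every feature distribution, provided only that the neuron gives the conditional mean of the label. Whether this extends to small networks has remained open, as known hardness results require a growing number of neurons. We show that it fails for two. Learning a known mixture of two logistic neurons, with polynomially bounded weights in dimension $d$, to excess risk $\epsilon$ has statistical query complexity $d^{\Omega(\log(1/\epsilon))}$. Three neurons are superpolynomially hard at constant accuracy. Under the noisy sparse XOR assumption, no polynomial-time algorithm learns two-neuron networks. Conversely, we give a pseudogradient method that learns every ReLU network of fixed size in quasipolynomial time. For two hard-sigmoid neurons, it matches our lower bound up to the constant in the exponent.

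## 1 Introduction

The GLM-tron of Kakade et al. (2011) is one of few algorithms that learn a nonlinear model efficiently under arbitrary bounded features. If the conditional mean of the label is a monotone Lipschitz neuron, its cost is polynomial in the dimension, the weight norm, and the inverse accuracy.

Boffi, Tu, and Slotine (2020) embedded the GLM-tron in a family of mirror descent-like methods, the Reflectron, and quantified the effect of the optimization geometry on its generalization error. Their motivation was deep learning, and they closed by asking whether multilayer architectures admit suitable pseudogradient methods.

The first test of this question is a hidden layer with two neurons. This model has polynomial sample complexity, so any obstruction must be computational. To our knowledge, neither a polynomial-time algorithm nor a superpolynomial lower bound against improper learners was known for it, or for any larger fixed number of standard neurons.

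In this work, we show that the single-neuron guarantee does not survive a second neuron, whatever the potential, the pseudogradient, or the architecture being trained.

**Outline of results.** We first prove an unconditional $d^{\Omega(\log(1/\epsilon))}$ statistical query lower bound for two sigmoidal neurons or three ReLUs (Theorem 3.1). For three sigmoidal neurons, we obtain a superpolynomial bound at excess risk $1/200$ (Theorem 3.2).

We then rule out all polynomial-time algorithms, including stochastic gradient methods, under a standard average-case assumption (Theorem 4.1).

We conclude with a quasipolynomial pseudogradient method for ReLU networks of any fixed size and depth (Theorem 5.1 and its corollaries). It shows that two hard-sigmoid neurons have statistical query complexity $d^{\Theta(\log d)}$ at accuracy $d^{-1/4}$.

### 1.1 Related work and significance

**Learning small networks.** Kernel methods learn shallow networks under arbitrary distributions, at a cost exponential in the weight norm (Goel et al., 2017; Goel and Klivans, 2019). For Gaussian features, positive combinations of ReLUs are learnable in polynomial time (Diakonikolas et al., 2026).

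On the negative side, NP-hardness of training (Blum and Rivest, 1992) leaves open the use of a larger model. Improper learning of one neuron is hard if the labels are adversarial (Diakonikolas et al., 2022) or the activation is periodic (Song et al., 2021). For well-specified networks with standard activations, Daniely and Vardi (2021) proved conditional superpolynomial hardness for $\omega(1)$ neurons, and a bound $d^{\Omega(k)}$ for a fixed number $k$. Their labels are noiseless. In the conditional-mean model of the GLM-tron, we reduce $\omega(1)$ to two, which is optimal.

**Threshold degree and statistical queries.** An intersection of two halfspaces has high threshold degree (Minsky and Papert, 1969; Sherstov, 2013). This yields lower bounds against *correlational* queries. However, the hard feature distribution depends on the target and may reveal it, and Diakonikolas et al. (2025) use unrestricted queries to circumvent such a bound.

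Our main idea closes this leak. We gate the network so that it is constant outside a small region, and use the rest of the space to conceal the feature distribution behind a parity. We then apply the pattern matrix construction of Sherstov (2011), much as in planted constraint satisfaction (Feldman et al., 2015). Chen et al. (2020) also used noise to pass from correlational to unrestricted queries. Their noise rates are adversarial, whereas our conditional mean must itself be a two-neuron network.

Theorem 3.2 adapts the use of polynomials with roots near a coarse lattice from Daniely (2016) and Diakonikolas and Kane (2022); see also Boppana et al. (2019).

**Rational approximation and forecasting.** Our algorithm uses the defensive forecasting rule of Vovk et al. (2005). Its analysis builds on polynomials of Newman (1964) and Beigel et al. (1995), which Klivans and Servedio (2008) used to learn intersections of halfspaces with a margin. We assume no margin.

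## 2 Problem setting and background

Let $\mathcal D$ be a distribution on $\mathcal X\times[0,1]$, where $\mathcal X$ lies in the Euclidean unit ball of $\mathbb R^d$. We assume that $f(x)=\mathbb E[y\mid x]$ is computed by a network whose weight vectors have norm at most $W$. The goal is to find a hypothesis $h$, of any form, with small excess risk
$$\mathcal E(h)=\mathbb E\big[(h(x)-f(x))^2\big].$$
Our lower bounds use binary labels and allow the following activations.

**Assumption 2.1.** The activation $u:\mathbb R\to[0,1]$ is nondecreasing, $u(0)=1/2$, and $u'(0)>0$. For some $C_u$ and all $t\ge0$, both $u(-t)$ and $1-u(t)$ are at most $C_ue^{-t/C_u}$.

Examples are the logistic function, the Gaussian distribution function, and the hard sigmoid $\min\{1,(t+\frac12)_+\}$.

A *statistical query (SQ) algorithm* (Kearns, 1998) adaptively chooses $Q$ functions $\phi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$. It may be randomized and computationally unbounded. For example, consider the pseudogradient iteration
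$$\nabla\psi(w_{t+1})=\nabla\psi(w_t)-\lambda\,\mathbb E\big[(h_{w_t}(x)-y)\,\Xi(w_t,x)\big],\tag{1}$$
with any potential $\psi$, any model $h_w$ with values in $[0,1]$, and any direction $\Xi$ with entries in $[-1,1]$. Each step makes one query per parameter. The population Reflectron is a special case.

**Notation.** On $\{\pm1\}^k$, expectations, norms, and densities refer to the uniform measure, and $\widehat H(S)$ denotes a Fourier coefficient. We call $H$ *$K$-orthogonal* if $\mathbb E[Hq]=0$ for every polynomial $q$ of degree at most $K$. The *weight* of a polynomial is the sum of the absolute values of its coefficients. Implicit constants may depend on $u$.

## 3 Statistical query theory

In this section we prove our main result. Its proof contains the construction on which the other lower bounds build.

**Theorem 3.1.** Let $u$ satisfy Assumption 2.1. There is a constant $c>0$ such that the following holds for all $0<\epsilon\le c$ and $d\ge\epsilon^{-4}$. Suppose an SQ algorithm achieves $\mathcal E(h)\le\epsilon$ with probability at least $2/3$ for every distribution with
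$$f(x)=\tfrac13u(\langle\theta_1,x\rangle)+\tfrac23u(\langle\theta_2,x\rangle),\qquad\|\theta_j\|_2\le d.\tag{2}$$
Then $Q/\tau^2\ge d^{\,c\log(1/\epsilon)}$. The same conclusion holds for
$$f(x)=\tfrac12+\langle\theta_1,x\rangle_++\langle\theta_2,x\rangle_+-\langle\theta_3,x\rangle_+,\qquad\|\theta_j\|_2\le d.\tag{3}$$

In particular, the theorem applies to every iteration (1) that tolerates errors of size $\tau$, with $Q$ the number of steps times the number of parameters.

### 3.1 From hidden moments to hard problems

Let $\rho$ be a probability density on $\{\pm1\}^k$, let $f_0:\{\pm1\}^k\to[0,1]$, and let $m\in[0,1]$. We call $(\rho,f_0,m)$ *$K$-hidden* if both $\rho-1$ and $\rho(f_0-m)$ are $K$-orthogonal. Its *variance* is $\Delta=\mathbb E[\rho(f_0-m)^2]$.

Fix an integer $N\ge2$ and a function $f:\{\pm1\}^k\to[0,1]$. For a secret $v\in\{\pm1\}^{k\times N}$, define $\mathcal D_v$ as follows. Draw $\zeta\sim\rho$, a label $y\sim\mathrm{Bernoulli}(f(\zeta))$, and independent uniform indices $\iota_1,\dots,\iota_k\in[N]$. Set
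$$b_i=\zeta_iv_{i,\iota_i},\qquad x=\frac{(1,\,b_1e_{\iota_1},\dots,b_ke_{\iota_k})}{\sqrt{k+1}}\in\mathbb R^{kN+1}.\tag{4}$$
Then $\|x\|_2=1$, and every affine function of $\zeta$ is linear in $x$:
$$a_0+\sum_ia_i\zeta_i=\langle\theta,x\rangle,\qquad\theta=\sqrt{k+1}\,(a_0,a_1v_1,\dots,a_kv_k),\qquad\|\theta\|_2\le\sqrt{(k+1)N}\,\|a\|_2.\tag{5}$$

**Lemma 3.1.** Let $(\rho,f_0,m)$ be $K$-hidden with variance $\Delta>0$, and let $\|f-f_0\|_\infty\le N^{-K}$. An SQ algorithm that achieves $\mathcal E(h)<\Delta/2$ with probability at least $2/3$ on every $\mathcal D_v$ satisfies
$$Q/\tau^2\ge N^K/54-64/\Delta^2.$$

*Proof.* We may assume $N^{-K}\le\Delta/8$, since otherwise the bound is negative. Take $v,\iota,b$ independent and uniform, and put $\zeta_i=b_iv_{i,\iota_i}$. Let $H$ be $K$-orthogonal. For a function $\varphi(\iota,b)$, write $\varphi_S(\iota_S)=\mathbb E[\varphi\prod_{i\in S}b_i\mid\iota_S]$. Then
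$$\mathbb E_{\iota,b}[H(\zeta)\varphi]=\sum_{|S|>K}\widehat H(S)N^{-|S|}\sum_{\iota_S}\varphi_S(\iota_S)\prod_{i\in S}v_{i,\iota_i}.$$
The monomials in $v$ are orthonormal. Moreover, $\sum_S\mathbb E\varphi_S^2\le\mathbb E\varphi^2$ by Jensen and Parseval. Hence
$$\mathbb E_v\big(\mathbb E_{\iota,b}[H\varphi]\big)^2=\sum_{|S|>K}\widehat H(S)^2N^{-|S|}\,\mathbb E\varphi_S^2\le N^{-K}\|H\|_1^2\,\mathbb E\varphi^2.\tag{6}$$

Let $\mathcal D_0$ have uniform $(\iota,b)$ and an independent $\mathrm{Bernoulli}(m)$ label. For a query $\phi$, put $\varphi=m\phi(x,1)+(1-m)\phi(x,0)$ and $\varphi'=\phi(x,1)-\phi(x,0)$. Under $\mathcal D_v$, the pair $(\iota,b)$ has density $\rho(\zeta)$, so
$$\mathbb E_{\mathcal D_v}\phi-\mathbb E_{\mathcal D_0}\phi=\mathbb E[(\rho-1)\varphi]+\mathbb E[\rho(f_0-m)\varphi']+\mathbb E[\rho(f-f_0)\varphi'].$$
By (6), each of the first two terms has root mean square at most $2N^{-K/2}$ over $v$. The third is at most $2N^{-K}$ in magnitude. The mean square of the difference is therefore at most $36N^{-K}$.

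Fix the algorithm's coins and answer its queries according to $\mathcal D_0$. The resulting queries and hypothesis $h$ do not depend on $v$, and we may clip $h$ to $[0,1]$. Consider also the query $(h-m)(y-m)$, which has mean zero under $\mathcal D_0$. By Chebyshev's inequality, outside a fraction
$$36N^{-K}\big(Q/\tau^2+64/\Delta^2\big)$$
of secrets, all answers are valid for $\mathcal D_v$ and $|\mathbb E_{\mathcal D_v}(h-m)(f-m)|\le\Delta/8$. For these secrets,
$$\mathcal E(h)\ge\mathbb E[\rho(f-m)^2]-\Delta/4\ge\Delta-2N^{-K}-\Delta/4\ge\Delta/2.$$
Averaging over the coins shows that the displayed fraction is at least $2/3$. ∎

### 3.2 Two neurons

*Proof of Theorem 3.1.* We construct a $K$-hidden triple with variance $2^{-O(K)}$.

**A signed measure.** For odd $R$, let $\Gamma_R$ be the set of pairs of odd integers in $[-R,R]$. Let $s(t)=\operatorname{sgn}\max\{t_1,t_2\}$. By Theorem A.1, there is an odd $R=2^{O(K)}$ such that no polynomial $P$ of degree at most $K$ satisfies $sP>0$ on $\Gamma_R$. Lemma A.1 then gives a probability distribution $\pi$ on $\Gamma_R$ with
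$$\sum_t\pi(t)s(t)P(t)=0\qquad\text{whenever }\deg P\le K.\tag{7}$$

**The network.** Put $n=R^2$. Write $\zeta=(g,z)$, with *gate* bits $g\in\{\pm1\}^{K+1}$ and *payload* bits $z\in\{\pm1\}^{2n}$. Let $t_1,t_2$ be the sums of the two halves of $z$; both are odd. Let $\Pi=\sum_i(1-g_i)/2$ count the negative gate bits.

Choose a constant $\kappa>0$ such that $|u(a)-\frac12|\le\frac14$ and $|u(a)-\frac12|\ge u'(0)|a|/2$ for $|a|\le\kappa$. For $\Lambda\ge1$, define
$$f=\tfrac13u\big(\Lambda(t_1+2n\Pi)\big)+\tfrac23u\big(\kappa t_2/R-(\Lambda+\kappa n)\Pi\big).\tag{8}$$
If $\Pi\ge1$, the first argument is at least $\Lambda$ and the second is at most $-\Lambda$. If $\Pi=0$, the first has the sign of $t_1$ and magnitude at least $\Lambda$. Thus $f$ is uniformly within $C_ue^{-\Lambda/C_u}$ of
$$f_0=m+\mathbf 1[\Pi=0]\,F(t),\tag{9}$$
where
$$m=\tfrac13,\qquad F(t)=\tfrac13\mathbf 1[t_1>0]+\tfrac23\big(u(\kappa t_2/R)-\tfrac12\big).$$
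On $\Gamma_R$, we have $F\ge1/6$ when $t_1>0$. When $t_1<0$, $F$ has the sign of $t_2$ and magnitude $\Omega(1/R)$.

For ReLUs, take instead
$$f=\tfrac12+\tfrac1{2n}\big[(t_1-t_2-2n\Pi)_++(t_2+n-2n\Pi)_+-(n-2n\Pi)_+\big].\tag{10}$$
This equals (9) exactly, with $m=1/2$ and $F(t)=\max\{t_1,t_2\}/(2n)$. In both cases, $sF\ge\Omega(R^{-2})$ on $\Gamma_R$.

**The feature distribution.** Let $\mu$ be the law of $t$ under uniform $z$. Stirling's formula gives $\mu(t)=\Omega(R^{-2})$ on $\Gamma_R$. We can therefore choose $\gamma=\Omega(R^{-4})$ so that
$$\omega(z)=\frac{\gamma\,\pi(t)}{\mu(t)\,|F(t)|}\quad\text{for }t\in\Gamma_R,\qquad\omega(z)=0\quad\text{otherwise},$$
takes values in $[0,1]$. Define
$$\rho(g,z)=1+(\omega(z)-1)\prod_{i=1}^{K+1}g_i.$$
This is a probability density. Every Fourier character of $\rho-1$ contains all $K+1$ gate bits, so $\rho-1$ is $K$-orthogonal.

On the event $\Pi=0$ we have $\rho=\omega$. Consequently,
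$$\rho(f_0-m)=\mathbf 1[\Pi=0]\,\omega F.$$
For a polynomial $q(z)$ of degree at most $K$, Lemma A.2 and (7) give
$$\mathbb E[\omega Fq]=\gamma\sum_t\pi(t)s(t)\,\mathbb E[q\mid t]=0.$$
Hence $\rho(f_0-m)$ is also $K$-orthogonal. The variance is
$$\Delta=2^{-K-1}\gamma\sum_t\pi(t)|F(t)|=\Omega(2^{-K}R^{-6})\ge2^{-O(K)}.$$

**The parameters.** Let $K$ be a sufficiently small constant multiple of $\log(1/\epsilon)$, rounded down. Then $\Delta>2\epsilon$, the number of bits is $k\le1/\epsilon$, and each preactivation has coefficient norm at most $\Lambda/\epsilon$.

Take $N=\lceil\sqrt d\rceil$, and take $\Lambda=O(K\log N)$ large enough that $\|f-f_0\|_\infty\le N^{-K}$. For $c$ small enough, $kN+1\le d$, and we pad the features with zeros. By (5),
$$\|\theta_j\|_2=O(d^{1/4}\epsilon^{-3/2}\log^2d)\le d.$$
Lemma 3.1 now gives $Q/\tau^2\ge d^{K/2}/54-16/\epsilon^2\ge d^{K/4}$. ∎

### 3.3 Constant accuracy

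The gate above is rarely open, which forces $\epsilon$ to be small. With a third neuron, we can keep it open with constant probability. This proof and the remaining ones are in Appendix B.

**Theorem 3.2.** Let $u$ satisfy Assumption 2.1, and let $d$ be sufficiently large. Suppose an SQ algorithm achieves $\mathcal E(h)<1/200$ with probability at least $2/3$ for every distribution with
$$f(x)=\tfrac25u(\langle\theta_1,x\rangle)+\tfrac25u(\langle\theta_2,x\rangle)+\tfrac15u(\langle\theta_3,x\rangle),\qquad\|\theta_j\|_2\le d.$$
Then $Q/\tau^2\ge\exp(\Omega(\log^{4/3}d))$.

## 4 Polynomial-time algorithms

The SQ model does not cover every algorithm that sees individual examples. To treat these, we assume that noisy sparse XOR is hard. Assumptions of this type appear in Alekhnovich (2003) and Daniely (2016).

An *$\ell$-XOR sample* for a secret $v\in\{\pm1\}^N$ consists of $\ell$ independent uniform indices and the product of the corresponding entries of $v$, flipped with probability $\nu$. In a *null sample*, this sign is replaced by an independent uniform sign.

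**Assumption 4.1.** For every constant $a$, there are constants $\ell\ge2$ and $\nu\in(0,1/2)$ with the following property. No polynomial-size circuit family distinguishes $N^a$ samples with a common uniform secret from $N^a$ null samples, with advantage $1/3$ for all large $N$.

**Theorem 4.1.** Under Assumptions 2.1 and 4.1, no algorithm running in time $\operatorname{poly}(d,W,1/\epsilon)$ outputs an efficiently evaluable $h$ with $\mathcal E(h)\le\epsilon$, with probability at least $2/3$, for every distribution with
$$f(x)=c_0+c_1u(\langle\theta_1,x\rangle)+c_2u(\langle\theta_2,x\rangle),\qquad\|\theta_j\|_2\le W.$$
This holds even if $c_0,c_1,c_2\in[0,1]$ are given. It also holds for networks of the form (3) with $\|\theta_j\|_2\le W$.

Unlike (2), the hard instances here use small output weights $c_1,c_2$. These depend on the exponent of the running time being ruled out, but not on the dimension.

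## 5 Stochastic optimization

We now show that pseudogradient methods do extend to multilayer networks at quasipolynomial cost. Write $\bar x=(1,x)/\sqrt2$. We say that $f$ has *$(D,B,\epsilon)$-certificates* if, for every level $p\in[0,1]$, there is a vector $w_p$ with $\|w_p\|_2\le B$ and
$$(f(x)-p)\,\langle w_p,\bar x^{\otimes D}\rangle\ge(f(x)-p)^2-\epsilon\qquad\text{for all }x\in\mathcal X.\tag{11}$$
For one $L$-Lipschitz neuron, the affine function $L(\langle\theta,x\rangle-u^{-1}(p))$ plays this role in the analysis of the GLM-tron.

Let $J=\lceil(B+2)/\epsilon\rceil$. Let $\chi(p)\in\mathbb R^{J+1}$ be the vector of linear interpolation weights of $p$ on the grid $\{0,1/J,\dots,1\}$. Put $\Phi(x,p)=\bar x^{\otimes D}\otimes\chi(p)$, and define $h_w(x)$ as the smallest $p\in[0,1]$ with $\langle w,\Phi(x,p)\rangle\le0$, or as $1$ if there is none. Starting from $w_1=0$, iterate on independent samples:
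$$w_{t+1}=w_t-\big(h_{w_t}(x_t)-y_t\big)\,\Phi\big(x_t,h_{w_t}(x_t)\big).\tag{12}$$

**Theorem 5.1.** If $f$ has $(D,B,\epsilon)$-certificates, then $\bar h=\frac1T\sum_{t=1}^Th_{w_t}$ satisfies
$$\mathbb E\,\mathcal E(\bar h)\le2\epsilon+B\sqrt{(J+1)/T}.$$
Training and prediction take $d\cdot\operatorname{poly}(T,J,D)$ arithmetic operations. A full-batch version achieves excess risk $3\epsilon$ in the SQ model with $Q/\tau^2\le\operatorname{poly}((d+1)^D,B,1/\epsilon)$.

In the following consequences, $W\ge2$ and $\epsilon\le1/2$.

**Corollary 5.1 (Two hard-sigmoid neurons).** Networks with one hidden layer of two hard-sigmoid neurons and output weights in $[-1,1]$ are learnable to expected excess risk $\epsilon$ in time $d\,(W/\epsilon)^{O(\log(W/\epsilon))}$. For this activation and $\epsilon=d^{-1/4}$, the optimal value of $Q/\tau^2$ for the class (2) is $d^{\Theta(\log d)}$.

**Corollary 5.2 (ReLU networks of fixed size).** For every $k$ there is a constant $C_k$ such that feedforward ReLU networks with $k$ neurons, of any depth and with weights and biases bounded in norm by $W$, are learnable to expected excess risk $\epsilon$ in time $d\exp\big(C_k\log^{C_k}(W/\epsilon)\big)$.

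## 6 Conclusions and future directions

In the distribution-free setting of the GLM-tron, the boundary of polynomial-time learning lies between one sigmoidal neuron and two. This is unconditional for statistical queries, and holds for all algorithms under noisy sparse XOR. No choice of optimization geometry moves the boundary.

Our lower bounds rely on random labels when the gate is closed. They therefore do not settle the learnability of a noiseless intersection of two halfspaces. We also leave open the complexity of a hidden layer with two ReLUs, and whether Corollary 5.1 holds for the logistic activation.

## A Preliminary results

**Theorem A.1 (Sherstov, 2013).** Every polynomial that strictly sign-represents the conjunction of two majorities on disjoint sets of $R$ bits has degree $\Omega(\log R)$. By negation, the same holds for their disjunction.

**Lemma A.1 (Gordan; Stiemke).** Let $V$ be a linear space of real functions on a finite set. If $V$ contains no strictly positive function, then some probability distribution annihilates $V$. If $V$ contains no nonzero nonnegative function, this distribution can be taken to have full support.

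**Lemma A.2 (Minsky and Papert, 1969).** Averaging a polynomial of degree at most $K$ on $\{\pm1\}^n\times\{\pm1\}^n$ over permutations within each block gives a polynomial of degree at most $K$ in the two block sums.

**Lemma A.3 (Hypercontractivity; see O'Donnell, 2014).** A polynomial $q$ of degree at most $K$ on the cube satisfies $\|q\|_4\le3^{K/2}\|q\|_2$. By Hölder's inequality, $\|q\|_2\le3^K\|q\|_1$.

**Theorem A.2 (Ovchinnikov, 2002).** A continuous piecewise affine function on $\mathbb R^d$ with finitely many pieces is a maximum of minima of its pieces.

The next lemma modifies Newman's construction so that the polynomial is small wherever its sign is unreliable.

**Lemma A.4.** Let $s:\{\pm1\}^r\to\{-1,0,1\}$, and let $\delta=2^{-L}$ for an integer $L\ge1$. There is a polynomial $P$ of degree $O_r(L)$ and weight $2^{O_r(L^2)}$ such that, on $[-1,1]^r$:

1. $s(\operatorname{sgn}t)P(t)\ge1/\delta$ if $\min_j|t_j|\ge\delta$ and $s(\operatorname{sgn}t)\ne0$;
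2. $s(\operatorname{sgn}t)P(t)\ge0$ if $\min_j|t_j|\ge\delta^{4r}$;
3. $|P(t)|\le\delta$ if $\min_j|t_j|\le\delta^{4r}$.

*Proof.* Put $J=4rL$ and $m=r(J+1)$, and define
$$\phi(a)=\prod_{i=0}^J\big(a(a+2^{-i})\big)^{2r},\qquad P(t)=2\delta^{-4mr-1}\sum_{\sigma\in\{\pm1\}^r}s(\sigma)\prod_{j=1}^r\phi(\sigma_jt_j).$$
The polynomial $\phi$ is nonnegative and divisible by $a^{2m}$. It has degree $4m$ and weight at most $5^{2r}$. This gives the degree and weight of $P$.

For $a\in[2^{-J},1]$, all ratios $|a-2^{-i}|/(a+2^{-i})$ are at most $1$, and one is at most $1/3$. Thus $\phi(-a)\le9^{-r}\phi(a)$. If every $|t_j|\ge2^{-J}=\delta^{4r}$, the product indexed by $\sigma=\operatorname{sgn}t$ is therefore at least twice the sum of the other products. This proves (2). It also proves (1), because $\phi(a)\ge\delta^{4m}$ for $a\ge\delta$.

In case (3), $|P|\le2^{r+1}5^{2r^2}\delta^{4mr-1}\le\delta$, since $m\ge5r$. ∎

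## B Omitted proofs

### B.1 Proof of Theorem 3.2

Let $K\ge2$, and take $R$ and $\pi$ from (7). Put
$$F(t)=\tfrac25\mathbf 1[t_1>0]+\tfrac25\mathbf 1[t_2>0]-\tfrac15,$$
so that $sF\ge1/5$. Let $\pi'$ be the probability distribution proportional to $\pi/|F|$.

Let $U=2^{CK}$ for a large integer constant $C$, and let $n=40KU^2$. On two blocks of $n$ bits, let $S=(S_1,S_2)$ count the positive bits in each block. Throughout, $q$ denotes a polynomial of degree at most $K$.

**A lattice measure.** Define
$$\lambda=U^2\,\mathbf 1[S\in U\mathbb Z^2]=\sum_{a}e^{2\pi i\langle a,S\rangle/U},$$
where $a$ ranges over $(-U/2,U/2]^2\cap\mathbb Z^2$. The squared moduli of the Fourier coefficients of the term indexed by $a$ form a product distribution on sets. It includes each bit of block $j$ with probability $\sin^2(\pi a_j/U)\ge4a_j^2/U^2$, so the expected set size is at least $160K\|a\|_2^2$.

By the Chernoff bound, the Fourier mass of this term at degrees at most $K$ is at most $e^{-20K\|a\|_2^2}$ for $a\ne0$. With Lemma A.3, this gives
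$$|\mathbb E(\lambda-1)q|\le5e^{-10K}\|q\|_2\le\tfrac14\|q\|_1.\tag{13}$$

Let $\mathcal N$ be the set of multiples of $U$ within $2\sqrt n$ of $n/2$, so $|\mathcal N|=O(\sqrt K)$. Apply (13) to $q=1$ and to $q=1-\sum_j(S_j-n/2)^2/(4n)$. The latter has mean $7/8$, is at most $1$, and is negative at lattice points outside $\mathcal N^2$. It follows that $\lambda$ gives the event $S\in\mathcal N^2$ a mass between $1/2$ and $2$.

**Moving the central mass.** Form $\lambda'$ from $\lambda$ by moving the mass at each $S\in\mathcal N^2$ to $S+t$, with $t\sim\pi'$, and spreading it uniformly over strings with those counts. We claim that
$$|\mathbb E(\lambda'-\lambda)q|\le\tfrac14\|q\|_1.\tag{14}$$

Both measures are symmetric within blocks, so we may symmetrize $q$; this does not increase its norms. By symmetry, each discrete derivative then has $\|D_iq\|_2^2\le(K/n)\|q\|_2^2$.

Consider a unit change in one count, with both counts within $3\sqrt n$ of $n/2$. The resulting change in $q$ equals $\pm2D_iq$ on an event of probability $\Omega(1/n)$. By Lemma A.3, its magnitude is at most
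$$O(n^{1/4})\|D_iq\|_4\le2^{O(K)}n^{-1/4}\|q\|_1.$$
Each move consists of at most $2R=2^{O(K)}$ unit changes. Hence (14) holds for large $C$.

**Correcting the moments.** Let $I$ be the event that $0<|S_j-a|\le R$ for some $j$ and some $a\in\mathcal N$. For large $C$ we have $U>2R$, so $\lambda'\mathbf 1_I$ is exactly the moved mass. Also $\Pr(I)=O(R/U)$, so Cauchy–Schwarz and Lemma A.3 give $\mathbb E|q|\mathbf 1_I\le\frac14\|q\|_1$. Together with (13) and (14), this yields
$$\big|\mathbb E(1-\lambda'+\mathbf 1_I)q\big|\le\tfrac34\|q\|_1\le\mathbb E|q|\mathbf 1_{I^c}.$$
By Hahn–Banach in $L_1(I^c)$, there is a function $H$ with $|H|\le1$ and $\mathbb E[\mathbf 1_{I^c}Hq]=\mathbb E[(1-\lambda'+\mathbf 1_I)q]$ for all $q$. Set
$$\rho=\tfrac12\big(\lambda'+\mathbf 1_{I^c}(1+H)\big).$$
Then $\rho\ge0$ and $\rho-1$ is $K$-orthogonal. In particular, $\rho$ is a density.

**The network.** For an integer $j$, let $\alpha(j)$ indicate that $0<j-a\le R$ for some $a\in\mathcal N$. Let $\beta(j)$ indicate that $0<|j-a|\le R$ for some $a\in\mathcal N$. Define
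$$f_0=\tfrac25\alpha(S_1)+\tfrac25\alpha(S_2)+\tfrac15\big(1-\beta(S_1)\big).$$
Outside $I$ we have $f_0=1/5$. On mass moved by $t$, we have $f_0=1/5+F(t)$. Since $\pi'F$ is proportional to $\pi s$, applying (7) around each point of $\mathcal N^2$ shows that $\rho(f_0-1/5)$ is $K$-orthogonal. The variance is at least $\frac12\cdot\frac12\cdot\frac1{25}=\frac1{100}$.

Each of $\alpha$ and $1-\beta$ changes value at most $D=O(\sqrt K)$ times. Each therefore equals $\mathbf 1[P(j)>0]$ for a polynomial $P(j)=\pm\prod_o(2j-o)$, with at most $D$ odd integers $o\in[1,2n]$. Note that $|P|\ge1$ on the integers. Take $N=2^K$, and replace each indicator by $u(\Lambda P)$. A suitable $\Lambda=O(K^2)$ changes $f_0$ by at most $N^{-K}$.

Finally, replace the features (4) by the unit vector $x^{\otimes D}$. By (5), every preactivation is linear in these features. The dimension and the weight norms are $2^{O(K^{3/2})}$. Queries and hypotheses on $x^{\otimes D}$ are also functions of $x$, so Lemma 3.1 gives $Q/\tau^2\ge2^{K^2}/54-O(1)$. Take $K$ to be a small constant multiple of $\log^{2/3}d$. ∎

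### B.2 Proof of Theorem 4.1

Suppose a learner runs in time $O((dW/\epsilon)^a)$, with $a\ge1$. Take $\ell$ and $\nu$ from Assumption 4.1 for $N^{3a+2}$ samples, and put $K=\ell^2$. All quantities below other than $N$ and $\Lambda$ are independent of $N$.

**Step 1: a signed measure with full support.** We claim that, for some odd $R$, (7) holds with $\pi>0$ on all of $\Gamma_R$.

Otherwise, Lemma A.1 gives for every odd $R$ a nonzero polynomial of degree at most $K$ with $sP\ge0$ on $\Gamma_R$. Rescale the variables by $R$, normalize the coefficients, and pass to a limit. This produces a nonzero $P$ with $sP\ge0$ on the four open quadrants of $(-1,1)^2$. Write $P=t_2^jP_1$ with $P_1(t_1,0)\not\equiv0$. Crossing $t_2=0$ at a generic $t_1<0$ shows that $j$ is odd. Crossing at a generic $t_1>0$ shows that $j$ is even. This contradiction proves the claim.

Use payload blocks of $n=R$ bits, so that $t(z)$ always lies in $\Gamma_R$. With $F$ and $\mu$ defined as in Section 3.2, put $\omega=\pi/(\mu|F|)$. Then $\omega>0$ everywhere, and $\omega F$ is $K$-orthogonal.

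**Step 2: longer parities.** By rejection, we obtain an XOR sample with a prescribed last index at an expected cost of $N$ samples. Prescribing the index $1$ gives an $(\ell-1)$-XOR sample, provided we know $v_1$. We will try both values of $v_1$.

Now fix $j$ indices and an integer $r\ge j\ell+\ell^2$. Use one sample for each fixed index. Then add $\ell$- and $(\ell-1)$-XOR samples until there are exactly $r$ unprescribed indices. This is possible because every integer at least $\ell^2$ is a nonnegative integer combination of $\ell$ and $\ell-1$.

Multiplying the signs and adding noise, we obtain $r$ fresh uniform indices and a sign $\beta$ with
$$\mathbb E[\beta\mid\text{indices}]=\gamma\prod_{\text{all }j+r\text{ indices }\iota}v_\iota,\tag{15}$$
for any chosen $0<\gamma\le(1-2\nu)^r$.

**Step 3: the target distribution.** Put $r=(2R+\ell)\ell$ and $\gamma=(1-2\nu)^r$. Since $\omega>0$, we can choose $J$ so large that $G=\omega^{1/J}-1$ satisfies $2\sum_S|\widehat G(S)|\le\gamma$.

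Let the gate consist of $J$ blocks of $r$ bits. Let $\chi_j$ be the parity of block $j$, and let $\Pi$ count the negative bits in all blocks. Define the density
$$\rho=\prod_{j=1}^J\big(1+G(z)\chi_j\big),$$
which equals $\omega$ when $\Pi=0$.

Let $k=2R+Jr$ and $\gamma'=(1-2\nu)^k$. Choose $\eta\in(0,1/2]$ so that the $K$-orthogonal function
$$H=2^{J+1}\eta\,\mathbf 1[\Pi=0]\,\omega F$$
satisfies $\sum_S|\widehat H(S)|\le\gamma'$.

Let $\zeta\sim\rho$, and let the binary label $y$ have conditional mean $f_0=\frac12+\eta\mathbf 1[\Pi=0]F$. With $Y=2y-1$, the density of $(\zeta,Y)$ is
$$\rho+2\eta Y\mathbf 1[\Pi=0]\,\omega F=2^{-J}\Big[(1+YH)+\sum_{\emptyset\ne A\subseteq[J]}\ \prod_{j\in A}(1+2G\chi_j)\Big].\tag{16}$$
Generate features by (4), using the same secret $v$ in every row.

Take $f$ and $m$ from (8) or (10), with $n=R$ and $\Lambda=N$. The network $\frac12+\eta(f-m)$ belongs to the class in the theorem and is within $e^{-\Omega(N)}$ of $f_0$. It has $d=O(N)$ and $W=O(N^{3/2})$.

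**Step 4: simulation without the secret.** We sample the mixture (16) by first drawing a uniform subset $A\subseteq[J]$. Recall that $\zeta_i=b_iv_{\iota_i}$. Write $b_S$ and $z_S$ for products over $S$.

If $A\ne\emptyset$, draw $Y$, and the indices and signs of the payload and of the blocks outside $A$, uniformly. Treat each block $j\in A$ independently, as follows.

- With probability $2|\widehat G(S)|/\gamma$, select the set $S$ of payload positions. Apply (15), with the indices in $S$ fixed, to obtain the block's indices and a sign $\beta$. Draw the block's signs uniformly, subject to their product being $\operatorname{sgn}(\widehat G(S))\,\beta\,b_S$.
- With the remaining probability, draw the block uniformly.

Given $S$, the block has conditional density $1+\gamma\operatorname{sgn}(\widehat G(S))z_S\chi_j$. Averaging over $S$ gives $1+2G\chi_j$, as required.

If $A=\emptyset$, select $S\subseteq[k]$ with probability $|\widehat H(S)|/\gamma'$. Since $|S|>\ell^2$, we may apply (15) with no fixed indices and bias $\gamma'$ to obtain the indices in $S$ and a sign $\beta$. Draw the other indices and all signs $b_i$ uniformly, and set $Y=\operatorname{sgn}(\widehat H(S))\,\beta\,b_S$. With the remaining probability, draw everything uniformly. The resulting density is $1+YH$.

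Thus XOR samples yield independent examples from the target distribution. Null samples instead yield uniform labels that are independent of the features.

**Step 5: the distinguisher.** Let $\Delta=\mathbb E[\rho(f_0-\frac12)^2]$, a positive constant. Run the learner with $\epsilon=\Delta/2$, stopping at its time bound. Clip its hypothesis to $[0,1]$, and accept if the mean squared error on $N$ fresh examples is below $1/4-\Delta/4$. Do this for both values of $v_1$, and accept if either run accepts.

With XOR samples and the correct value, the true squared error is at most $1/4-\Delta/2+o(1)$ with probability $2/3-o(1)$. With null samples, it is always at least $1/4$. The advantage is therefore $2/3-o(1)$.

The expected number of XOR samples used is $O(N^{3a+1})$, so $N^{3a+2}$ suffice with probability $1-o(1)$. Storing the finitely many real constants to $O(\log N)$ bits changes the advantage by $o(1)$. This contradicts Assumption 4.1. ∎

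### B.3 Proof of Theorem 5.1

The map $p\mapsto\langle w,\Phi(x,p)\rangle$ is continuous. At $p=h_w(x)$, it is zero, or it is nonpositive and $p=0$, or it is positive and $p=1$. Hence
$$(y-h_w(x))\,\langle w,\Phi(x,h_w(x))\rangle\le0\qquad\text{for all }y\in[0,1].$$
Since $\|\Phi\|_2\le1$, iteration (12) satisfies $\|w_{T+1}\|_2^2\le T$.

Let $w^*$ concatenate the certificates at the grid levels, so that $\|w^*\|_2\le B\sqrt{J+1}$. For a fixed certificate, moving $p$ by at most $1/J$ changes the two sides of (11) by at most $B/J$ and $2/J$, respectively. Therefore
$$(f(x)-p)\,\langle w^*,\Phi(x,p)\rangle\ge(f(x)-p)^2-2\epsilon\qquad\text{for all }x,p.$$
Taking conditional expectations in (12) and summing gives
$$\sum_{t=1}^T\mathbb E\,\mathcal E(h_{w_t})-2\epsilon T\le\mathbb E\langle w^*,w_{T+1}\rangle\le B\sqrt{(J+1)T}.$$
Jensen's inequality yields the risk bound.

To compute $h_{w_t}(x)$, store $w_t$ as a sum of past increments. Evaluate $\langle w_t,\Phi(x,p)\rangle$ at the grid points using $\langle\bar x,\bar x'\rangle^D$, and interpolate linearly.

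For the SQ version, replace each increment by its expectation, estimated to Euclidean error $1/T$. This takes $(J+1)(d+1)^D$ queries per step. Then $\|w_t\|_2\le2t$, and the same argument gives $\|w_{T+1}\|_2^2\le8T$ and $\mathcal E(\bar h)\le2\epsilon+4B\sqrt{(J+1)/T}$. ∎

### B.4 Proofs of Corollaries 5.1 and 5.2

Let $G$ be a function on $[-1,1]^M$. Call a polynomial $P$ *$\delta$-good for $G$* if
$$GP\ge-\delta\ \text{ everywhere},\qquad\operatorname{sgn}(G)P\ge1\ \text{ wherever }|G|\ge\delta.$$
Suppose that $t_j=\langle a_j,\bar x\rangle$ with $\|a_j\|_2\le1$, and that $f(x)-p$ always lies between $0$ and $ZG(t)$, for some $Z\ge1$. Considering $|G|\ge\delta$ and $|G|<\delta$ separately gives
$$(f-p)P(t)\ge(f-p)^2-2Z\delta.$$
If $\deg P\le D$, then $P(t)=\langle w_p,\bar x^{\otimes D}\rangle$, where $\|w_p\|_2$ is at most $2^{D/2}$ times the weight of $P$. By Theorem 5.1, it therefore suffices to construct good polynomials with $\delta=\epsilon/(6Z)$. All parameters passed to Lemma A.4 are rounded down to powers of two.

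*Proof of Corollary 5.1.* Write $[a]_0^\alpha=\min\{\alpha,a_+\}$. After reflecting neurons with negative output weight and subtracting a constant from both $f$ and $p$, we have
$$f=[a]_0^\alpha+[b]_0^\beta,\qquad0\le\alpha\le\beta,$$
where $a,b$ are affine in $x$ with coefficient norm $O(W)$.

If $p\le0$ or $p\ge\alpha+\beta$, a constant $\pm1$ is a certificate. If $0<p<\alpha$, then $f-p$ lies between $0$ and $\max\{a,b,a+b\}-p$. The range $\beta<p<\alpha+\beta$ reduces to this one under $(a,b)\mapsto(\alpha-a,\beta-b)$. If $\alpha\le p\le\beta$, then $f-p$ lies between $0$ and
$$b+[a]_0^\alpha-p=\operatorname{median}\{b,a+b,\alpha+b\}-p.$$
We may therefore take $Z=O(W)$, with $G$ the maximum or the median of three variables.

Let $P_0=1$ for the maximum, and $P_0=t_1+t_2+t_3$ for the median. Let $P_1$ be given by Lemma A.4 for $s=\operatorname{sgn}G$, with parameter $\delta_*=\delta^2/7$. We check that $P=2P_0/\delta+P_1$ is $\delta$-good.

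- If $\min_j|t_j|\ge\delta_*$, then $\operatorname{sgn}(G)P\ge1/\delta_*-6/\delta\ge1$.
- If $\min_j|t_j|<\delta_*\le|G|$, then $\operatorname{sgn}(G)P_0\ge|G|$. Indeed, a maximum must be positive here. For a median, two coordinates have the sign of $G$ and magnitude at least $|G|$, and the third has smaller magnitude. Thus $\operatorname{sgn}(G)P\ge2|G|/\delta-\delta_*\ge|G|/\delta$.
- If $|G|<\delta_*$, then $GP\ge-\delta_*(6/\delta+1)\ge-\delta$.

Hence $D=O(\log(W/\epsilon))$ and $\log B=O(\log^2(W/\epsilon))$. Theorem 5.1 gives the upper bounds, and Theorem 3.1 gives the matching lower bound. ∎

*Proof of Corollary 5.2.* The network has $M\le2^k$ affine pieces, each with coefficient norm $W^{O_k(1)}$. By Theorem A.2, $f-p=ZG(t)$, where $Z=W^{O_k(1)}$ and $G$ is a maximum of minima of the coordinates $t_1,\dots,t_M$.

For nonempty $Y\subseteq[M]$, let $G_Y$ be $G$ with the coordinates outside $Y$ set to zero. Its sign depends only on the signs of the coordinates in $Y$. For $|Y|=r$, let $P_Y$ be given by Lemma A.4 for $\operatorname{sgn}G_Y$, with parameter $\delta_r$. Here
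$$\delta_1=2^{-M-1}\delta,\qquad\delta_{r+1}=\delta_r^{4r}/B_r,$$
and $B_r\ge1$ bounds the weights of all $P_Y$ with $|Y|\le r$. Inductively, $\log B_M=O_M(\log^{2^M}(1/\delta))$, and the degrees obey the same bound. It remains to show that $P=\sum_YP_Y$ is $\delta$-good.

Fix $t$ with $g=G(t)>0$. The negative case is symmetric, because $G$ is also a minimum of maxima. Put $Y^*=\{j:t_j\ge g\}$. One of the minima defining $G$ uses only coordinates in $Y^*$. Thus $G_Y(t)\ge0$ for every $Y$, with strict inequality if $Y\supseteq Y^*$.

Call $Y$ *bad* if $P_Y(t)<-\delta_1$. If no set is bad, then $P\ge-2^M\delta_1\ge-\delta$. If in addition $g\ge\delta$, then $P_{Y^*}\ge1/\delta_1$, and so $P\ge1$.

Otherwise, let $Y$ be a largest bad set, of size $r$. By Lemma A.4, $\min_{j\in Y}|t_j|\ge\delta_r^{4r}$ and $G_Y(t)=0$. In particular, $Y\cup Y^*$ is strictly larger than $Y$. Every term of $P$ is at least $-B_r$.

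- If $g\ge\delta_{r+1}$, then $P_{Y\cup Y^*}\ge1/\delta_{r+1}\ge B_r/\delta_1$. Hence $P\ge B_r(1/\delta_1-2^M)\ge1$.
- If $g<\delta_{r+1}$, then $g<\delta$ and $gP\ge-2^M\delta_{r+1}B_r\ge-\delta$.

Thus $P$ is $\delta$-good, and Theorem 5.1 completes the proof. ∎
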